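\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\Eh}{\widehat{\mathcal{E}}}
\newcommand{\Et}{\widetilde{\mathcal{E}}}

\begin{document}
\title{Optimal Sure Screening for Gaussian Graphical Models\\ without Marginal Correlation or Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The GRASS procedure of Luo, Song and Witten retains an edge of a Gaussian graphical model provided that its endpoints are marginally correlated. We remove this requirement by means of a hierarchy of screening procedures whose first member is GRASS. Suppose that the eigenvalues of the covariance matrix lie in $[m,M]$, and let $\theta_k=1/T_k\{(M+m)/(M-m)\}$, where $T_k$ is the Chebyshev polynomial. For fixed $\theta\in(\theta_{k+1},\theta_k]$, the $k$th procedure retains every edge of absolute partial correlation at least $\theta$, keeps a bounded number of candidates per node, and uses $O\{p^{1-1/k}(\log p)^{1/k}\}$ observations. The graph may be complete. We prove that no procedure improves on this sample size by more than a constant factor, even if the variances are known and $p/\log^2p$ candidates per node are allowed. The numbers $\theta_k$ are therefore the exact locations of an infinite sequence of phase transitions for sure screening.
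\end{abstract}

\section{Introduction}

Graphical models are often fitted to data with far more variables than observations. A natural first step is then to reduce the possible neighbours of each variable to a short list, without losing any that matter. This paper determines how many observations that step requires.

Let $X\sim N_p(0,\Sigma)$, with $\Sigma=(\sigma_{ab})$ and $\Theta=\Sigma^{-1}$. Nodes $a\ne b$ are joined in the conditional dependence graph exactly when the partial correlation $\rho_{ab}=-\Theta_{ab}/(\Theta_{aa}\Theta_{bb})^{1/2}$ is non-zero. We call the edge \emph{$\theta$-strong} if $|\rho_{ab}|\ge\theta$, and write
\[
\Ed_a(\theta)=\{b\ne a:|\rho_{ab}|\ge\theta\}.
\]

Most methods for estimating the graph rely on sparsity, including neighbourhood selection \citep{mb} and the graphical lasso \citep{fht}. If the maximum degree is $d$ and every edge is $\theta$-strong, then $O(d\theta^{-2}\log p)$ observations suffice for exact recovery \citep{mvl}. Polynomial-time methods that need no eigenvalue conditions are known for attractive and walk-summable models \citep{kkmm}. When the spectrum is bounded, the estimator of \citet{ren} finds the edges of a fixed strength from $O(d\log p)$ observations, even if the other edges are weak. If weak edges are numerous, these sample sizes exceed $p$.

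Screening, in the sense of \citet{fl}, is a simpler alternative. \citet{lsw} introduced graphical sure screening (GRASS), which thresholds the sample covariance matrix. Their main results assume unit variances, $\lambda_{\max}(\Sigma)\le\Lambda$, and $|\sigma_{ab}|\ge\delta$ on the edges. When $n\delta^2$ is large compared with $\log p$, GRASS then retains the edges and keeps $O(\Lambda/\delta^2)$ candidates per node. The assumption on $\sigma_{ab}$ is restrictive, because the endpoints of a strong edge can be uncorrelated. In regression, the analogous assumption can be avoided by iterating the screening step, but the guarantees again use sparsity \citep{wang}.

We screen on bias-corrected estimates of $\Sigma,\Sigma^2,\ldots,\Sigma^k$. The sure screening and size theorems of \citet{lsw} are the case $k=1$ of our first result. We then dispense with assumptions on marginal correlations altogether. If the spectrum of $\Sigma$ lies in $[m,M]$, put
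\begin{equation}\label{thetak}
K=\frac Mm,\qquad y=\frac{K+1}{K-1},\qquad \theta_k=\frac1{T_k(y)}\quad(k\ge1),
\end{equation}
where $T_k$ is the Chebyshev polynomial of the first kind. The sequence $\theta_k$ decreases to zero, and by Wielandt's inequality no partial correlation exceeds $\theta_1$ in absolute value. Our main result is that the number of observations necessary and sufficient to screen the $\theta$-strong edges is
\begin{equation}\label{main}
n^*\asymp p^{1-1/k}\left(\frac{\log p}{\theta^2}\right)^{1/k}
\qquad\text{when }\theta_{k+1}<\theta\le\theta_k .
\end{equation}
The precise statement, Theorem~\ref{t4}, allows $k$, $K$ and $\theta$ to vary with $p$.

The closest earlier work is that of \citet{kv}, who estimate the residual variance of a dense regression by approximating $\Sigma^{-1}$ with a polynomial in $\Sigma$. That idea, and the appearance of sample sizes of the form $p^{1-1/k}$, are theirs. They also prove a lower bound of the form $f(1/\epsilon)p^{1-1/\log(1/\epsilon)}$ for accuracy $\epsilon$. Since precision entries can be expressed through residual variances, their method already indicates that $o(p)$ observations can suffice. Their results do not give \eqref{main}, for two reasons. First, they do not locate the accuracies at which the exponent changes, and a constant factor in accuracy can change the power of $p$. Second, their stochastic error bound carries a factor $k^{O(k)}$ and is inversely proportional to the failure probability, while their lower bound concerns a constant failure probability. Screening involves about $p^2$ decisions, so both bounds are needed in the large deviation regime. Our main new tool is an exact integration by parts identity for the least favourable family (Lemma~\ref{score}). It yields the lower bound at the exact thresholds, with the factor $(\log p)^{1/k}$ and with constants free of $k$.

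Section~\ref{s2} defines the procedures, and Section~\ref{s3} gives their guarantees and the matching lower bound. Section~\ref{s4} determines when sparsity changes the answer, and Section~\ref{s5} discusses what remains open.

\section{Higher-Order Graphical Sure Screening}\label{s2}

Let the rows of the $n\times p$ matrix $\X$ be independent copies of $X$, and let $S=\X^T\X/n$. Powers of $S$ are badly biased when $p>n$. We correct them by the recursion
\begin{equation}\label{rec}
S^{(1)}=S,\qquad S^{(j+1)}=S\,S^{(j)}-\frac1n\sum_{i=1}^j\tr(S^{(i)})\,S^{(j+1-i)} .
\end{equation}
For example, $S^{(2)}=S^2-\tr(S)S/n$. Equivalently, $S^{(j)}=\X^TA_{j-1}\X/n$, where $W=\X\X^T/n$ and
\begin{equation}\label{appell}
A_0=I,\qquad \kappa_j=\frac1n\tr(WA_{j-1}),\qquad A_j=WA_{j-1}-\sum_{i=1}^j\kappa_iA_{j-i}.
\end{equation}
This is the recursion for the free Appell polynomials of \citet{ans}.

Fix an order $k\ge1$. Given a bound $\Lambda$ on $\lambda_{\max}(\Sigma)$ and a threshold $\gamma$, the \emph{thresholded} neighbourhood estimate is
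\begin{equation}\label{thr}
\Eh_{a,\gamma}=\Bigl\{b\ne a:\max_{1\le j\le k}\Lambda^{1-j}|S^{(j)}_{ab}|>\gamma\Bigr\}.
\end{equation}
Given an interval $[m,M]$ containing the spectrum, define the polynomial $q(x)=\sum_{j=0}^kq_jx^j$ and the matrix $\widehat\Theta$ by
\begin{equation}\label{cheb}
1-xq(x)=\theta_{k+1}T_{k+1}\Bigl(\frac{M+m-2x}{M-m}\Bigr),\qquad
\widehat\Theta=q_0I+\sum_{j=1}^kq_jS^{(j)} .
\end{equation}
Chebyshev approximation is a classical way to control the entries of an inverse; see \citet{dms}. The \emph{ranked} estimate $\Et_{a,s}$ consists of the $s$ indices $b\neq a$ with the largest $|\widehat\Theta_{ab}|$, with ties broken arbitrarily.

For $k=1$, \eqref{thr} is GRASS, and $\Et_{a,s}$ ranks the GRASS statistics $|S_{ab}|$. For $k\le n\le p$, \eqref{appell} shows that either estimate can be computed for all nodes in $O(knp^2)$ operations. This is $O(k)$ times the cost of forming $S$.

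\section{Theoretical Properties}\label{s3}

All proofs are deferred to the Appendix. The letters $C$ and $c$ denote positive constants that may change between occurrences, and they are universal unless stated otherwise. We start from the normalization and the eigenvalue condition of \citet{lsw}.

\begin{assumption}\label{a1}
The matrix $\Sigma$ has unit diagonal, and $\lambda_{\max}(\Sigma)\le\Lambda$.
\end{assumption}

\begin{theorem}\label{t1}
Suppose that Assumption~\ref{a1} holds. Let $k\ge1$, $0<\delta\le1$ and $\gamma=2\delta/3$. With probability at least
\[
1-Cp^2\exp\Bigl\{-C^{-k}n\delta^2\Bigl(1+\frac p{n\Lambda}\Bigr)^{1-k}\Bigr\},
\]
every node $a$ satisfies
\[
\Bigl\{b\ne a:\max_{1\le j\le k}\Lambda^{1-j}|(\Sigma^j)_{ab}|\ge\delta\Bigr\}\subseteq\Eh_{a,\gamma}
\qquad\text{and}\qquad|\Eh_{a,\gamma}|\le\frac{9k\Lambda}{\delta^2}.
\]
\end{theorem}

Taking $k=1$, $\delta\asymp n^{-\kappa}$ and $\Lambda\asymp n^\tau$ gives Theorems 1 and 2 of \citet{lsw}. For larger $k$, an edge with $\sigma_{ab}=0$ is retained as soon as it is visible in one of the first $k$ powers of $\Sigma$. A two-sided bound on the spectrum forces every strong edge to be visible in this way.

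\begin{assumption}\label{a2}
The eigenvalues of $\Sigma$ lie in $[m,M]$, where $0<m<M$.
\end{assumption}

The next theorem uses Assumption~\ref{a2} alone.

\begin{theorem}\label{t2}
Suppose that Assumption~\ref{a2} holds. Let $k\ge1$, $\theta_{k+1}<\theta\le1$, $\Delta=\theta-\theta_{k+1}$ and $s\ge36K/\Delta^2$. Then
\[
\Pr\bigl\{\Ed_a(\theta)\subseteq\Et_{a,s}\text{ for all }a\bigr\}
\ge1-Cp^2\exp\Bigl\{-C^{-k}n\Delta^2\Bigl(1+\frac pn\Bigr)^{1-k}\Bigr\}.
\]
\end{theorem}

In particular, GRASS itself needs no marginal correlation assumption when
\[
\theta>\theta_2=\frac{(K-1)^2}{K^2+6K+1},
\]
and in that range $p$ may grow exponentially with $n$. For $k\geq2$ the theorem asks for a sample size polynomial in $p$. We now show that every procedure, of any computational cost, has the same limitation. In the statement, $\eta_1$ bounds the chance of missing one given edge, and $\eta_0$ limits the fraction of candidates kept.

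\begin{theorem}\label{t3}
For each $\beta\in(0,1)$ there are $c>0$ and $p_0$, depending only on $\beta$, with the following property. Let $p\ge p_0$, $1\le k\le\log p$, $2\le r\le\log p$ and $0<\theta\le\min(\theta_k,1-\beta)$. Let $\eta_0,\eta_1\le1/2$, with $\min(\eta_0,\eta_1)\le e^{-r}$. Suppose that possibly randomized estimates $\Eh_a$ satisfy
\[
\E|\Eh_a|\le\frac{\eta_0\,p}{4k},\qquad
\Pr(b\notin\Eh_a)\le\eta_1\quad\text{for all }b\in\Ed_a(\theta),
\]
for every $a$ and every $\Sigma$ that obeys Assumption~\ref{a2} and has all diagonal entries equal to $(m+M)/2$. Then
\[
n\ge c\,p\,\min\Bigl\{1,\Bigl(\frac r{p\theta^2}\Bigr)^{1/k}\Bigr\}.
\]
\end{theorem}

The theorem also explains why a lower eigenvalue bound is needed. Take $m+M=2$ and $k=\lfloor\log p\rfloor$, and let $m\to0$, so that $\theta_k\to1$. It follows that under Assumption~\ref{a1} alone, with $\Lambda=2$, screening the strong edges requires $n\ge cp$.

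To combine the two bounds, let $n^*(\theta,s)$ be the least $n$ for which there are estimates with $|\Eh_a|\le s$ and
\[
\Pr\{\Ed_a(\theta)\subseteq\Eh_a\text{ for all }a\}\ge1-1/p
\]
for every $\Sigma$ obeying Assumption~\ref{a2}.

\begin{theorem}\label{t4}
Fix $\beta\in(0,1)$. Let $K>1$ and $k\ge1$, and suppose that
\[
\theta_{k+1}<\theta\le\min(\theta_k,1-\beta),\qquad
\Delta=\theta-\theta_{k+1}\ge\beta^k\theta,\qquad
\frac{36K}{\Delta^2}\le s\le\frac p{\log^2p}.
\]
Then, for $p\ge p_0$,
\[
c\,p^{1-1/k}\Bigl(\frac{\log p}{\theta^2}\Bigr)^{1/k}\le n^*(\theta,s)\le
C\,p^{1-1/k}\Bigl(\frac{\log p}{\theta^2}\Bigr)^{1/k},
\]
where $c$, $C$ and $p_0$ depend only on $\beta$.
\end{theorem}

Every fixed $K>1$ and $\theta\in(0,\theta_1]$ is covered for some $\beta$, including the critical values $\theta=\theta_k$. Lists of bounded length then cost only a constant factor more observations than lists of length $p/\log^2p$. Table~\ref{tab} gives an example.

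\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|cccc}
\hline
$\theta$ & $(\frac8{17},\frac45]$ & $(\frac{16}{65},\frac8{17}]$ & $(\frac{32}{257},\frac{16}{65}]$ & $(\frac{64}{1025},\frac{32}{257}]$\\
Order of $n^*$ & $\log p$ & $p^{1/2}(\log p)^{1/2}$ & $p^{2/3}(\log p)^{1/3}$ & $p^{3/4}(\log p)^{1/4}$\\
\hline
\end{tabular}
\caption{The first four regimes for condition number $K=9$.}\label{tab}
\end{table}

\section{Connection with Sparse Precision Matrix Estimation}\label{s4}

The threshold $\theta_2$, above which GRASS succeeds, remains critical for sparse graphs. Define $n_d^*(\theta,s)$ in the same way as $n^*(\theta,s)$, but only over graphs of maximum degree at most $d$.

\begin{theorem}\label{t5}
Fix $0<m<M$, $\theta\in(0,\theta_1]$ and $\beta\in(0,1/2)$. There is a constant $s_0$ such that, uniformly over $2\le d\le p^{1/2-\beta}$ and $s_0\le s\le p/\log^2p$, as $p\to\infty$,
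\[
n_d^*(\theta,s)\asymp
\begin{cases}\log p,&\theta>\theta_2,\\ d\log p,&\theta\le\theta_2.\end{cases}
\]
\end{theorem}

The upper bound $d\log p$ comes from \citet{ren}, and the lower bound uses a sparse mixture similar to theirs. What Theorem~\ref{t5} adds is the location of the change. Above $\theta_2$ the degree is irrelevant and GRASS has the optimal order. At and below $\theta_2$, every method pays a factor $d$.

\section{Discussion}\label{s5}

The marginal correlation assumption in graphical sure screening can be removed when the spectrum is bounded, and Theorem~\ref{t4} gives the price up to a constant factor. The price is due to the weak edges. If all edges are $\theta$-strong, the degree is at most $K/\theta^2$ and sparse methods apply. Our guarantees hold whatever the number of weak edges.

We have not determined the leading constant in \eqref{main}, the behaviour as $\theta$ approaches $\theta_{k+1}$ from above, or the effect of a degree bound between $\sqrt p$ and $p$. The results are theoretical, and the performance of \eqref{rec} on data remains to be studied.

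\appendix
\section{Appendix}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_{L^r}=(\E\|Y\|^r)^{1/r}$. Two standard facts will be used.

\begin{lemma}\label{std}
Let $G$ be a matrix with $n$ rows and independent standard normal entries, and let $r\ge1$.

(a) For a symmetric matrix $B$, with probability at least $1-2e^{-r}$,
\[
\|GBG^T-\tr(B)I\|\le C\{\sqrt{n+r}\,\|B\|_F+(n+r)\|B\|\}.
\]
The $L^r$ norm of the left side obeys the same bound.

(b) For an integrable, locally Lipschitz function $f$, $\|f(G)-\E f(G)\|_{L^r}\le C\sqrt r\,\bigl\|\|\nabla f(G)\|_F\bigr\|_{L^r}$.
\end{lemma}

Part (a) follows from Bernstein's inequality for weighted sums of $\chi_1^2$ variables, a union bound over a $1/4$-net of the unit sphere with at most $9^n$ points, and integration of the tail. Part (b) is the Maurey--Pisier inequality \citep{pisier}.

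The next lemma is the basis of Theorems~\ref{t1} and~\ref{t2}. Its proof establishes a form of the anisotropic Marchenko--Pastur law \citep[cf.][]{ky} and inverts it by contour integration, in the manner of \citet{mestre}.

\begin{lemma}\label{conc}
Let $\omega=\|\Sigma\|+\|\Sigma\|_F/\sqrt n$. For any $a,b$ and $0<r\le n$, with probability at least $1-Ce^{-r}$,
\[
|S^{(j)}_{ab}-(\Sigma^j)_{ab}|\le C\sqrt{\sigma_{aa}\sigma_{bb}}\,(C\omega)^{j-1}\sqrt{r/n}\qquad\text{for all }j\ge1.
\]
\end{lemma}

\begin{proof}
We may assume $r\ge2$ and, by homogeneity, $\omega=1$. Write $\X=G\Sigma^{1/2}$, so that $W=G\Sigma G^T/n$. Let $u$ and $v$ be the unit vectors in the directions of the $a$th and $b$th columns of $\Sigma^{1/2}$. It suffices to show that
\[
\epsilon_j=u^T(G^TA_jG/n-\Sigma^j)v\quad\text{satisfies}\quad|\epsilon_j|\le C^{j+1}\sqrt{r/n}\quad(j\ge0).
\]

\emph{Generating function.} The function $\zeta(z)=n^{-1}\tr(zI-W)^{-1}=z^{-1}+O(z^{-2})$ is a local coordinate at $z=\infty$. For large $|z|$ we can therefore expand
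\begin{equation}\label{gen}
(zI-W)^{-1}=\sum_{j\ge0}A_j\zeta^{j+1},\qquad z=\zeta^{-1}+\sum_{i\ge1}\kappa_i\zeta^{i-1}.
\end{equation}
The coefficients are those of \eqref{appell}. Indeed, multiplying the first series by $zI-W$ gives $A_0=I$ and the recursion for $A_j$. Taking its trace gives $\tr A_j=0$ for $j\ge1$, and the trace of the recursion then gives the formula for $\kappa_j$.

\emph{Fluctuations.} Put $\mu=\tr(\Sigma)/n$. By Lemma~\ref{std}(a), there is $C_0\ge1$ such that the event $\Omega=\{\|W-\mu I\|<C_0\}$ has probability at least $1-2e^{-n}$. The same lemma shows that $Gu$, $Gv$ and $G\Sigma$ have $L^{3n}$ norms at most $C\sqrt n$.

Let $\overline W$ be the Frobenius projection of $W$ onto the convex set of symmetric matrices $B$ with $\|B-\mu I\|\le C_0$. For $|z-\mu|\ge4C_0$, put
\[
R=(zI-\overline W)^{-1},\qquad\zeta=\tr(R)/n,\qquad F=G^TRG/n.
\]
On $\Omega$ this agrees with the previous definition of $\zeta$. We always have
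\begin{equation}\label{zeta}
\|R\|\le1/3,\qquad|\zeta|\le1/3,\qquad|(z-\mu)\zeta-1|\le1/3.
\end{equation}
The projection is $1$-Lipschitz. Hence the derivative of $R$ with respect to $G$, in any direction of unit Frobenius norm, has Frobenius norm at most $\|G\Sigma\|/n$. The corresponding derivatives of $\zeta$ and $u^TFv$ are bounded by
\[
\frac{\|G\Sigma\|}{n^{3/2}}\qquad\text{and}\qquad
\frac{\|Gu\|+\|Gv\|}n+\frac{\|Gu\|\|Gv\|\|G\Sigma\|}{n^2}.
\]
Lemma~\ref{std}(b), applied to real and imaginary parts, gives
\begin{equation}\label{fluct}
\|\zeta-\E\zeta\|_{L^r}\le C\sqrt r/n,\qquad\|u^T(F-\E F)v\|_{L^r}\le C\sqrt{r/n}.
\end{equation}

\emph{Mean.} In this step $u$ and $v$ are arbitrary real unit vectors. Gaussian integration by parts gives $\E u^TFv=\E Y$, where $Y=n^{-1}\sum_{i=1}^n\partial_i(RGv)_i$ and $\partial_i$ is the derivative in the direction $e_iu^T$. On $\Omega$ we have $\partial_iR=n^{-1}R(e_iu^T\Sigma G^T+G\Sigma ue_i^T)R$, and so
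\[
Y=\zeta\,u^T(I+\Sigma F)v+n^{-2}u^T\Sigma G^TR^2Gv .
\]
The last term is $O(1/n)$ in $L^1$. Both $|Y|$ and $|\zeta u^T(I+\Sigma F)v|$ are almost surely at most $1+\|G\Sigma\|\|Gv\|/n$, so $\Omega^c$ contributes $O(e^{-n/2})$ to their expectations. By \eqref{fluct} with $r=2$, replacing $\zeta$ by $\bar\zeta=\E\zeta$ costs $O(1/n)$. Thus
\[
\|(I-\bar\zeta\Sigma)\E F-\bar\zeta I\|\le C/n .
\]
On $|w|\le1/3$ the matrix $(I-w\Sigma)^{-1}$ is bounded and $w\mapsto w(I-w\Sigma)^{-1}$ is Lipschitz. Together with \eqref{fluct}, this shows that
\[
\epsilon(z)=u^T\{F-\zeta(I-\zeta\Sigma)^{-1}\}v\quad\text{satisfies}\quad\|\epsilon(z)\|_{L^r}\le C\sqrt{r/n}.
\]

\emph{Coefficients.} Let $\bar\epsilon$ be the average of $|\epsilon(z)|$ over the circle $|z-\mu|=4C_0$. By the inequalities of Minkowski and Markov, $\bar\epsilon\le C\sqrt{r/n}$ with probability at least $1-e^{-r}$. On $\Omega$, the functions $\epsilon$ and $\zeta$ are analytic on and outside the circle, and $\zeta$ has no finite zero there by \eqref{zeta}. By \eqref{gen}, $\epsilon(z)=\sum_j\epsilon_j\zeta^{j+1}$ for large $|z|$. The image of a large circle under $\zeta$ winds once clockwise about zero, so deforming the contour gives
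\[
\epsilon_j=-\frac1{2\pi\mathrm i}\oint_{|z-\mu|=4C_0}\epsilon(z)\,\zeta(z)^{-j-2}\zeta'(z)\,dz .
\]
On this circle $|\zeta|\ge1/(6C_0)$ and $|\zeta'|\le1$. Therefore $|\epsilon_j|\le4C_0(6C_0)^{j+2}\bar\epsilon$ for all $j$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{t1}}
\begin{proof}
Since $\|\Sigma\|_F^2\le p\Lambda$, we have $\omega^2\le2\Lambda^2\{1+p/(n\Lambda)\}$. Apply Lemma~\ref{conc} to all pairs with $r=C^{-k}n\delta^2\{1+p/(n\Lambda)\}^{1-k}$ and $C$ large. With the stated probability,
\[
\Lambda^{1-j}|S^{(j)}_{ab}-(\Sigma^j)_{ab}|<\delta/3\qquad\text{for all }a,b\text{ and }j\le k.
\]
This gives the inclusion. It also shows that each $b\in\Eh_{a,\gamma}$ has $|(\Sigma^j)_{ab}|>\Lambda^{j-1}\delta/3$ for some $j\le k$. Because $\sum_b(\Sigma^j)_{ab}^2=(\Sigma^{2j})_{aa}\le\Lambda^{2j-1}$, each $j$ accounts for at most $9\Lambda/\delta^2$ indices.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{t2}}
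\begin{proof}
Write $f(x)=1-xq(x)=\prod_{i=1}^{k+1}(1-x/x_i)$, where the roots $x_i$ lie in $[m,M]$. Comparing leading coefficients in \eqref{cheb} and using $T_{k+1}(y)\ge y^{k+1}$, we get
\[
\prod_ix_i^{-1}=\theta_{k+1}2^k\Bigl(\frac2{M-m}\Bigr)^{k+1}\le\Bigl(\frac4M\Bigr)^{k+1}.
\]
Hence
\[
\sum_j|q_j|M^{j+1}\le\prod_i(1+M/x_i)\le\prod_i(2M/x_i)\le8^{k+1}.
\]
Also $\sigma_{aa}\le M$ and $\omega^2\le2M^2(1+p/n)$. Lemma~\ref{conc} with $r=C^{-k}n\Delta^2(1+p/n)^{1-k}$ therefore shows that, with the stated probability,
\begin{equation}\label{max}
\max_{a,b}|\widehat\Theta_{ab}-q(\Sigma)_{ab}|\le\frac\Delta{3M}.
\end{equation}

Next, $\Theta-q(\Sigma)=\Theta^{1/2}f(\Sigma)\Theta^{1/2}$ and $\|f(\Sigma)\|\le\theta_{k+1}$. Thus
\[
|\Theta_{ab}-q(\Sigma)_{ab}|\le\theta_{k+1}\sqrt{\Theta_{aa}\Theta_{bb}} .
\]
Put $\gamma_a=(\Delta/3)\sqrt{\Theta_{aa}/M}$. The diagonal entries of $\Theta$ are at least $1/M$. It follows that $\gamma_a\ge\Delta/(3M)$, and that $|q(\Sigma)_{ab}|\ge3\gamma_a$ for $b\in\Ed_a(\theta)$. For such $b$, \eqref{max} implies that every index $i$ with $|\widehat\Theta_{ai}|\ge|\widehat\Theta_{ab}|$ has $|q(\Sigma)_{ai}|\ge\gamma_a$.

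Finally, $|q(x)|\le2/x$ on $[m,M]$, so $\sum_iq(\Sigma)_{ai}^2\le4\Theta_{aa}/m$. The number of such indices $i$ is at most $4\Theta_{aa}/(m\gamma_a^2)=36K/\Delta^2\le s$. Therefore $b\in\Et_{a,s}$.
\end{proof}

We now construct the family used for Theorem~\ref{t3} when $k\ge2$. Rescale so that $m+M=2$, and set
\[
\alpha=\frac1{2y},\qquad\ell=k-1,\qquad L=\Bigl\lfloor\frac p{3k}\Bigr\rfloor .
\]
Then $[m,M]=[1-2\alpha,1+2\alpha]$, and $L\ge p/(4k)$ for large $p$. Let $J$ be the $\ell\times\ell$ tridiagonal matrix with $1$ on the diagonal and $\alpha$ beside it. The non-zero eigenvalues of $J-I$ are $\pm\lambda_i$, where $\lambda_i=2\alpha\cos(\pi i/k)$ for $1\le i\le\lfloor\ell/2\rfloor$. Moreover,
\[
D=\det J=\prod_i(1-\lambda_i^2).
\]
A \emph{chain} is a vector with law $N(0,J)$. The $p$ coordinates consist of $L+1$ \emph{terminal} variables and the following mutually independent \emph{internal} components:
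\begin{itemize}
\item chains numbered $0,1,\ldots,L$;
\item for each odd $i\le\ell$, a group of $L$ standard normal singletons;
\item for each even $i\le\ell$, a group of $L$ standard normal pairs with correlation $\lambda_{i/2}$;
\item further singletons, to bring the dimension to $p$.
\end{itemize}
This is possible because $(L+1)k+3kL/2\le p$ for large $p$.

The terminal variables $X_0,\ldots,X_L$ are independent standard normals, jointly Gaussian with the internal ones. The variable $X_0$ has covariance $\sqrt2\alpha$ with the first coordinate of chain $0$. For $i\ge1$, $X_i$ has covariance $\sqrt2\alpha$ with the last coordinate of chain $i$. All other covariances involving terminal variables vanish. Call the resulting matrix $\Sigma_0$.

Given $b\in\{1,\ldots,L\}$ and $t\in[0,1]$, define $\Sigma_t$ by changing only the covariances of $X_b$. It now has covariance $\sqrt2\alpha t$ with the last coordinate of chain $0$, and $\sqrt2\alpha\sqrt{1-t^2}$ with the last coordinate of chain $b$.

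We have $\|\Sigma_t-I\|\le2\alpha$. To see this, bound the cross terms of the quadratic form by $|2zz'|\le z^2+z'^2$ inside chains and pairs, and by $|2\sqrt2xw|\le2x^2+w^2$ at terminal variables. For $X_b$, take $w=tz+\sqrt{1-t^2}z'$ and use $w^2\le z^2+z'^2$. Each squared coordinate then receives total weight at most $2\alpha$. So $\Sigma_t$ obeys Assumption~\ref{a2}.

Let $V_t$ be the conditional covariance matrix of $(X_0,X_b)$ given all other variables. The leading principal minors of $J$ are $\alpha^jU_j(y)$, where $U_j$ is the Chebyshev polynomial of the second kind. Hence $(J^{-1})_{11}=(J^{-1})_{\ell\ell}=\alpha^{\ell-1}U_{\ell-1}(y)/D$ and $|(J^{-1})_{1\ell}|=\alpha^{\ell-1}/D$. Since $T_k(y)=yU_{k-1}(y)-U_{k-2}(y)$, both diagonal entries of $V_t$ equal
\[
1-2\alpha^2(J^{-1})_{11}=2\alpha^kT_k(y)/D,
\]
and the off-diagonal entry has absolute value $2\alpha^kt/D$. Consequently,
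\begin{equation}\label{pc}
|\rho_{0b}|=t\theta_k,\qquad\frac{2\alpha^k}D\|V_t^{-1}\|=\frac{\theta_k}{1-t\theta_k}.
\end{equation}

Call an internal variable \emph{even} if it occupies an even position in a chain or is the second member of a pair, and \emph{odd} otherwise. Each of the two classes has identity covariance. For a sample of size $n$, let $\X_o$ and $\X_e$ be the corresponding blocks of columns, let $\X_0,\ldots,\X_L$ be the terminal columns, and put
\[
\Psi=(\X_0,\ldots,\X_L,\ \X_o\X_o^T,\ \X_e\X_e^T).
\]
We will show that the law of $\Psi$ changes slowly with $t$. The first step is a factorization.

\begin{lemma}\label{fact}
Let $P,Q\succ I$ be symmetric $n\times n$ matrices. Let $\Gamma$ be the inverse of the $\ell\times\ell$ block tridiagonal matrix with diagonal blocks $P,Q,P,\ldots$ and adjacent blocks $\alpha I$. Put $B_i=P^{-1}$ for odd $i$, and $B_i=(Q-\lambda_{i/2}^2P^{-1})^{-1}$ for even $i$. For every permutation $\pi$ of $\{1,\ldots,\ell\}$ that preserves parity,
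\[
\Gamma_{1\ell}=(-\alpha)^{\ell-1}B_{\pi(1)}\cdots B_{\pi(\ell)}.
\]
\end{lemma}

\begin{proof}
Let $F_0=I$, $F_1=P$ and $F_i=P_iF_{i-1}-\alpha^2F_{i-2}$, where $P_i$ is the $i$th diagonal block. The first $\ell-1$ equations for the last block column of $\Gamma$ give $\Gamma_{i+1,\ell}=(-\alpha)^{-i}F_i\Gamma_{1\ell}$. The last equation then gives $\Gamma_{1\ell}=(-\alpha)^{\ell-1}F_\ell^{-1}$.

By induction, $F_i=f_i(QP)$ for even $i$ and $F_i=Pf_i(QP)$ for odd $i$, where the polynomials $f_i$ do not depend on $P$ or $Q$. In the scalar case $P=Q=x$ we have $F_\ell=\det(xI+J-I)$, which shows that $f_\ell(z)=\prod_i(z-\lambda_i^2)$. The result follows because the matrices $(QP-\lambda_i^2I)^{-1}=P^{-1}B_{2i}$ commute with each other.
\end{proof}

The groups of singletons and pairs were included in order to realize the factors $B_i$ as expectations. This lets us replace the score for $t$ by a much smaller random variable. Write $\E_t$ for expectation under $\Sigma_t$.

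\begin{lemma}\label{score}
There are functions $h_t$ of the sample such that, for every bounded measurable $\psi$ and $t'\in[0,1]$,
\begin{equation}\label{ibp}
\E_{t'}\psi(\Psi)-\E_0\psi(\Psi)=\int_0^{t'}\E_t\{h_t\psi(\Psi)\}\,dt .
\end{equation}
If $r\ge2$ and $N=n+rk\le p$, then under $\Sigma_t$,
\begin{equation}\label{hb}
\|h_t\|_{L^r}\le\frac{C^k\theta_k}{1-t\theta_k}\sqrt{rN}\Bigl(\frac Np\Bigr)^{(k-1)/2}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Definition of $h_t$.} For odd $i$, let $g_{i1},\ldots,g_{iL}\in\mathbb R^n$ be the data columns of the $i$th group. For even $i$, obtain $g_{ij}$ from the columns $(g,g')$ of the $j$th pair in the $i$th group as $(g'-\lambda g)/\sqrt{1-\lambda^2}$, where $\lambda=\lambda_{i/2}$. All the $g_{ij}$ are independent standard normal vectors. Put
\[
\Phi_i=\frac1L\sum_{j=1}^Lg_{ij}g_{ij}^T-I,
\]
and let $H$ be the average of $\Phi_{\pi(1)}\cdots\Phi_{\pi(\ell)}$ over the permutations $\pi$ that preserve parity.

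Let $\varepsilon\in\mathbb R^{2n}$ stack the residuals of $\X_0$ and $\X_b$ from their population regression on the internal variables. Then $\varepsilon\sim N(0,V_t\otimes I)$, independently of all columns other than $\X_0$ and $\X_b$. Let $\xi_0$ and $\xi_b$ be the two blocks of $(V_t^{-1}\otimes I)\varepsilon$, and define
\begin{equation}\label{h}
h_t=\frac{2\alpha^k}D\bigl\{\xi_0^TH\xi_b-(V_t^{-1})_{12}\tr H\bigr\}.
\end{equation}

\emph{Proof of \eqref{ibp}.} As functionals of $\psi$, the two sides define finite signed measures. It suffices to show that their Laplace transforms converge absolutely and agree on an open set. We therefore consider
\[
\varphi=\exp\Bigl\{\sum_{i=0}^Lu_i^T\X_i-\tfrac12\tr(Z_o\X_o\X_o^T)-\tfrac12\tr(Z_e\X_e\X_e^T)\Bigr\},
\]
with $u_i\in\mathbb R^n$ and $Z_o,Z_e\succ0$. Absolute convergence holds because $h_t$ and $\varphi$ are bounded in $L^2$ uniformly in $t$.

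Stack the internal columns into a vector $Y$. Its covariance $\Sigma_Y$ does not depend on $t$. Write the quadratic part of $\log\varphi$ as $-Y^TZY/2$, where $Z$ is block diagonal with blocks $Z_o$ and $Z_e$. With $w_t=\mathrm{Cov}(Y,\sum_iu_i^T\X_i)$, Gaussian integration gives
\[
\E_t\varphi=\det(I+Z\Sigma_Y)^{-1/2}\exp\Bigl\{\tfrac12\sum_i\|u_i\|^2-\tfrac12w_t^T(Z^{-1}+\Sigma_Y)^{-1}w_t\Bigr\}.
\]
The matrix $(Z^{-1}+\Sigma_Y)^{-1}$ is block diagonal over the internal components. On each chain it equals the matrix $\Gamma$ of Lemma~\ref{fact}, with $P=I+Z_o^{-1}$ and $Q=I+Z_e^{-1}$. The only parts of $w_t$ that depend on $t$ are
\[
\sqrt2\alpha(e_1\otimes u_0+t\,e_\ell\otimes u_b)\ \text{ on chain }0,\qquad
\sqrt2\alpha\sqrt{1-t^2}\,e_\ell\otimes u_b\ \text{ on chain }b.
\]
The terms in $t^2$ cancel, and so
\begin{equation}\label{der}
\frac d{dt}\log\E_t\varphi=-2\alpha^2u_0^T\Gamma_{1\ell}u_b .
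\end{equation}

Now let $\E^\varphi(\cdot)=\E_t(\cdot\,\varphi)/\E_t\varphi$. The residual $\varepsilon$, the individual singletons and pairs, and the collection of all chains together with the terminal columns other than $\X_0,\X_b$ are independent. The function $\varphi$ factorizes over them, so they remain independent under $\E^\varphi$. The tilt shifts the mean of $(\xi_0,\xi_b)$ to $(u_0,u_b)$ and leaves its covariance $V_t^{-1}\otimes I$ unchanged. Therefore
\[
\E^\varphi h_t=\frac{2\alpha^k}D\,u_0^T(\E^\varphi H)u_b .
\]

A singleton has tilted covariance $(I+Z_o)^{-1}=I-P^{-1}$, so $\E^\varphi\Phi_i=-B_i$ for odd $i$. For a pair $x=(g,g')$ with covariance $\Sigma_x$, let $Z_x=\mathrm{diag}(Z_o,Z_e)$. Under the tilt, $\Sigma_x^{-1}x$ is centred with covariance
\[
\Sigma_x^{-1}(\Sigma_x^{-1}+Z_x)^{-1}\Sigma_x^{-1}=\Sigma_x^{-1}-(Z_x^{-1}+\Sigma_x)^{-1}.
\]
The second block of $\Sigma_x^{-1}x$ is $(g'-\lambda g)/(1-\lambda^2)$. The second diagonal block of the right side is $(1-\lambda^2)^{-1}I-(Q-\lambda^2P^{-1})^{-1}$. Thus $\E^\varphi\Phi_i=-(1-\lambda_{i/2}^2)B_i$ for even $i$. By independence and Lemma~\ref{fact},
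\[
\E^\varphi H=(-1)^\ell D\,B_1\cdots B_\ell=-D\alpha^{1-\ell}\Gamma_{1\ell}.
\]
So $\E^\varphi h_t$ equals the right side of \eqref{der}. That is, $\frac d{dt}\E_t\varphi=\E_t(h_t\varphi)$, which proves \eqref{ibp}.

\emph{Proof of \eqref{hb}.} Given $H$, the expression in braces in \eqref{h} is a centred quadratic form in $2n$ standard normal variables. Its matrix has operator norm at most $\|V_t^{-1}\|\|H\|$. Lemma~\ref{std}(a), applied with one row, and \eqref{pc} give
\[
\|h_t\|_{L^r}\le\frac{C\theta_k}{1-t\theta_k}\sqrt{rN}\,\|H\|_{L^r}.
\]
Let $\chi_1,\ldots,\chi_\ell$ be independent random signs. Let $\Phi_o$ and $\Phi_e$ be the sums of $\chi_i\Phi_i$ over odd and even $i$, respectively. Then
\[
H=\frac{\E_\chi(\chi_1\cdots\chi_\ell\,\Phi_o\Phi_e\Phi_o\cdots)}{\lceil\ell/2\rceil!\,\lfloor\ell/2\rfloor!},
\]
with $\ell$ alternating factors, because only the terms that use each index once survive the expectation. For fixed signs, $\Phi_o$ and $\Phi_e$ have the form in Lemma~\ref{std}(a), with $\|B\|\le1/L$ and $\|B\|_F\le\sqrt{k/L}$. Their $L^{r\ell}$ norms are therefore at most
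\[
C\bigl(\sqrt{Nk/L}+N/L\bigr)\le Ck\sqrt{N/p}.
\]
The product of the factorials is at least $\ell!/2^\ell\ge\{\ell/(2e)\}^\ell$. H\"older's inequality now gives $\|H\|_{L^r}\le C^k(N/p)^{\ell/2}$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{t3}}
\begin{proof}
Rescale so that $m+M=2$. First let $k=1$, and fix $a$. Under $\Sigma=I$, some $b\neq a$ has $\Pr(b\in\Eh_a)\le\eta_0$. The matrix $I+\theta(e_ae_b^T+e_be_a^T)$ obeys Assumption~\ref{a2} and has $|\rho_{ab}|=\theta$, so under it $\Pr(b\notin\Eh_a)\le\eta_1$. Some event therefore has probability at least $1/2$ under one of the two laws and at most $e^{-r}$ under the other. By data processing, one of the two Kullback--Leibler divergences is at least $r/2-\log2\ge r/7$. Both are at most $n\theta^2/(1-\theta^2)\le n\theta^2/\beta$, which proves the claim.

Now let $k\ge2$. Draw a sample from $\Sigma_t$, and multiply $\X_o$ and $\X_e$ on the right by independent Haar orthogonal matrices. Given the rotations, the result is a Gaussian sample whose covariance matrix has the same spectrum and the same $\rho_{0b}$ as $\Sigma_t$. It has unit diagonal, because each class has identity covariance. The hypotheses of the theorem therefore apply to it.

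Two matrices of the same size with the same row Gram matrix differ by an orthogonal right factor. Hence the law of the rotated data, given the original sample, depends only on $\Psi$. After averaging over the rotations, we can write
\[
\Pr(b\in\Eh_0)=\E_t\psi(\Psi)
\]
for a function $\psi$ with values in $[0,1]$ that does not depend on $t$. Since $\Sigma_0$ does not depend on $b$ and $L\ge p/(4k)$, we may choose $b$ so that $\E_0\psi\le\eta_0$. At $t^*=\theta/\theta_k$, \eqref{pc} gives $\E_{t^*}\psi\ge1-\eta_1$.

Let $f(t)=\E_t\psi$ if $\eta_0\le e^{-r}$, and $f(t)=\E_t(1-\psi)$ otherwise. One of $f(0)$ and $f(t^*)$ is at least $1/2$, and the other is at most $e^{-r}$. By \eqref{ibp} and H\"older's inequality, $f$ is absolutely continuous and $|f'|\le\|h_t\|_{L^r}f^{1-1/r}$ almost everywhere. Integrate the derivative of $(f+\epsilon)^{1/r}$ and let $\epsilon\downarrow0$. If $N=n+rk\le p$, then \eqref{hb} yields
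\[
\frac13\le2^{-1/r}-e^{-1}\le\frac1r\int_0^{t^*}\|h_t\|_{L^r}\,dt
\le\frac{C^k\theta}\beta\sqrt{\frac Nr}\Bigl(\frac Np\Bigr)^{(k-1)/2}.
\]
Whether or not $N\le p$, it follows that $N\ge cp\min[1,\{r/(p\theta^2)\}^{1/k}]$, with $c$ depending only on $\beta$. This bound is at least $c\sqrt p$, whereas $N-n\le\log^2p$. For large $p$ it therefore holds for $n$, with $c/2$ in place of $c$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{t4}}
\begin{proof}
The conditions on $s$ imply $\theta^2\ge36\log^2p/p$. Thus $x=\log p/(p\theta^2)$ lies in $[1/p,1]$, and we must show that $n^*\asymp px^{1/k}$.

For the lower bound, let $k'=\min(k,\lfloor\log p\rfloor)$. Then $\theta\le\theta_{k'}$, and $s\le p/(8k')$ for large $p$. Theorem~\ref{t3} with $r=\log p$, $\eta_0=1/2$ and $\eta_1=1/p$ gives $n^*\ge cpx^{1/k'}$. If $k'<k$, then $x^{1/k'}\ge e^{-2}\ge e^{-2}x^{1/k}$.

For the upper bound, let $n=\lceil C_1px^{1/k}\rceil$. If $n\le p$, the exponent in Theorem~\ref{t2} satisfies
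\[
C^{-k}n\Delta^2(1+p/n)^{1-k}\ge\Bigl(\frac{C_1\beta^2}{2C}\Bigr)^k\log p\ge4\log p
\]
once $C_1=C_1(\beta)$ is large. The ranked estimate then fails with probability at most $1/p$.

If $n>p$, it suffices to show that $2p$ observations are enough. With $2p$ observations, each sample partial correlation is distributed as the uncentred sample correlation of $p+2$ bivariate normal observations with correlation $\rho_{ab}$. This is the Schur complement property of the Wishart distribution \citep{mkb}. By Lemma~\ref{conc} with $j=1$ and $r=4\log p$, all sample partial correlations are within $C\sqrt{\log p/p}\le\theta/3$ of their population values, with probability at least $1-1/p$. Moreover,
\[
\sum_{b\ne a}\rho_{ab}^2\le M(\Theta^2)_{aa}/\Theta_{aa}\le K .
\]
So at most $9K/\theta^2\le s$ indices have $|\rho_{ab}|\ge\theta/3$. Keeping the $s$ largest absolute sample partial correlations in each row therefore retains all of $\Ed_a(\theta)$.
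\end{proof}

\noindent{\bf Proof of Theorem~\ref{t5}}
\begin{proof}
Constants here may depend on $m$, $M$, $\theta$ and $\beta$. For $\theta>\theta_2$, the upper bound is Theorem~\ref{t2} with $k=1$. The lower bound is the case $k=1$ of Theorem~\ref{t3}, whose proof uses only graphs of degree at most one.

Let $\theta\le\theta_2$. We use Theorem 3, equation (25), of \citet{ren}. Under Assumption~\ref{a2} with fixed $m$ and $M$, and for $d\le cn/\log p$, it provides an estimate of $\Theta$ whose largest entrywise error is at most $C\max\{d\log p/n,\sqrt{\log p/n}\}$, with probability $1-o(1/p)$. For $n\ge Cd\log p$ this error is at most $\theta/(3M)$. The ranking argument in the proof of Theorem~\ref{t2}, with $\Theta$ and $\theta$ in place of $q(\Sigma)$ and $\Delta$, then gives the upper bound.

For the lower bound, rescale so that $m+M=2$. Fix $a$, and choose $b$ such that $\Pr(b\in\Eh_a)\le s/(p-1)$ under $\Sigma=I$. Let $w=(e_a+e_b)/\sqrt2$. Let $v$ be the indicator vector of a uniformly random set of $d-1$ other coordinates, scaled to unit length. Put
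\[
\Sigma_v=I+B_v,\qquad B_v=\lambda(wv^T+vw^T),\qquad\lambda^2=\frac{2\theta}{1+\theta}.
\]
Since $\theta\le\theta_2=1/(2y^2-1)$, we have $\lambda\le1/y$, so Assumption~\ref{a2} holds. The maximum degree is at most $d$, and $|\rho_{ab}|=\lambda^2/(2-\lambda^2)=\theta$.

Let $v'$ be an independent copy of $v$, and let $R$ be the size of the overlap of their supports. Under $\Sigma=I$, the likelihood ratio of the mixture has second moment
\[
\E\det(I-B_vB_{v'})^{-n/2}=\E\Bigl(1-\frac{\lambda^2R}{d-1}\Bigr)^{-n}
\le\E e^{CnR/d}\le\exp\Bigl(\frac{d^2e^{Cn/d}}{p-2}\Bigr).
\]
The last step bounds the hypergeometric moment generating function by the binomial one \citep[Theorem 4]{hoef}. If $n\le cd\log p$ with $c$ small, the second moment is at most $2$ for large $p$. By the Cauchy--Schwarz inequality, the mixture then gives the event $\{b\in\Eh_a\}$ probability at most $\{2s/(p-1)\}^{1/2}$, which tends to zero. Hence the required guarantee fails for some $\Sigma_v$.
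\end{proof}

\end{document}
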